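\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title[]{Optimal Width and Size of Deep Neural Networks under Gaussian Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bortolotto, Ganacim and Oliveira separated depth~2 from depth~3 under the
standard Gaussian measure on $\R^d$ by means of the function
$\sin(4\pi\sqrt d\,|x|^2)$, which they approximate to fixed $L^2$ error by a
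depth-3 ReLU network of width $O(d^{7/2})$. We determine the cost of this
function at every depth $L\ge3$, with no restriction on the weights. The
optimal width is $\Theta(d^{3/2})$ at depth~3 and
$\Theta(d^{1+1/(2L-4)})$ at depth $L$. If the first $L-2$ hidden layers are
of smaller order than this, the network does asymptotically no better than the
zero function, even when its last hidden layer has arbitrary polynomial width
and arbitrary activations. At unrestricted depth, with skip connections, the
optimal number of neurons is $(\frac12+o(1))\,d\log_2d$. The lower bounds use
Gaussian integration by parts in the metric given by the logarithmic barrier
of an activation cell.
\end{abstract}
\maketitle

\section{Introduction}

A second hidden layer can make a neural network exponentially smaller. Eldan
and Shamir~\cite{ES} proved this for a heavy-tailed input distribution, and
Daniely~\cite{Dan} for a product of spheres. Bortolotto, Ganacim and
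Oliveira~\cite{BGO} obtained such a separation for the standard Gaussian
measure $\gamma^d$ and the radial function
\begin{equation}\label{eq:target}
 F(x)=\sin\bigl(4\pi\sqrt d\,|x|^2\bigr),\qquad x\in\R^d .
\end{equation}
At a small fixed error in $L^2(\gamma^d)$, depth-2 networks with
subexponential weights need exponential width for $F$, while width
$O(d^{7/2})$ suffices at depth~3. For depth-2 lower bounds without weight
restrictions, see Zhu and Ren~\cite{ZR}.

Less is known about lower bounds for two or more hidden layers.
Telgarsky~\cite{Tel}, Yarotsky~\cite{Yar}, and Safran and Shamir~\cite{SS}
count linear pieces along lines. This says little about $F$, which oscillates
only $O(d)$ times across the shell that carries the Gaussian mass. Safran
proved superlinear width bounds for computing the maximum
exactly~\cite{Saf1}, and an exponential $L^2$ hierarchy for distributions
supported at exponential distance from the origin~\cite{Saf2}. At
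unrestricted depth, Vardi, Reichman, Pitassi and Shamir~\cite{VRPS} proved
that $\Omega(d/\log d)$ neurons are needed to approximate in $L^2$ an
efficiently computable, polynomially Lipschitz function on the cube. They
also showed that going beyond $O(d\log^2d)$ for such a function would settle
an open problem on threshold circuits.

\medskip

Here we show that the exponent $7/2$ of~\cite{BGO} can be lowered to $3/2$ and
no further. We also find the optimal width for $F$ at every larger depth, up to
constant factors, and the optimal number of neurons, including its leading
constant.

Let $\sigma(t)=\max(t,0)$. As in~\cite{BGO}, a \emph{depth-$L$ ReLU network}
has $L-1$ hidden layers, each reading only the preceding layer, and a linear
output. Its width is the size of its largest hidden layer.

Our lower bounds hold for a larger class. An \emph{extended network of type
$(w_1,\ldots,w_s;r)$} has $s$ layers, containing $w_1,\ldots,w_s$ neurons. A
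neuron outputs $\sigma(z)$, where its preactivation $z$ is an affine function
of $x$ and of the outputs of all earlier layers. The network computes
\[
 \cN(x)=\sum_{j=1}^r g_j(\zeta_j(x)),
\]
where each $\zeta_j$ is an affine function of $x$ and of the outputs of all
neurons, and each $g_j\colon\R\to\R$ is a locally bounded Borel function. We
require only that $\cN\in L^2(\gamma^d)$. A depth-$L$ ReLU network is an
extended network with $s=L-2$. A \emph{ReLU circuit of size $n$} is an extended
network with $n$ layers of one neuron each, $r=1$ and $g_1(t)=t$. This covers
every feedforward ReLU architecture with $n$ neurons.

Throughout, $X\sim\gamma^d$, $|\cdot|$ is the Euclidean norm, $\norm\cdot_q$ is
the $L^q$ norm for the Gaussian variables involved, and $C$ is a universal
constant that may change from line to line. Our main estimate says that a
network with narrow early layers is almost orthogonal to high radial
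frequencies.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $m=d-1$, and let $k\ge4$ be an integer. Let $\cN$ be an extended
network of type $(w_1,\ldots,w_s;r)$ with $r\le m^{k/2-2}$. Suppose that
$T_1,\ldots,T_s\ge1$, $1\le\lambda\le m^{1/8}$ and
$\omega\sqrt m\ge\lambda(T_1\cdots T_s)^2$. Then
\[
 \bigl|\E\bigl[\cN(X)e^{-\ii\omega|X|^2}\bigr]\bigr|
 \le C\Biggl(\frac{k^6}{\sqrt\lambda}
 +\biggl(\frac kd\sum_{i=1}^s\frac{w_i}{T_i}\biggr)^{1/2}\Biggr)\norm{\cN}_2 .
\]
\end{theorem}

For the target~\eqref{eq:target}, it takes the following form.

\begin{corollary}\label{cor:tradeoff}
Let $d\ge3$, $s\ge1$ and $1\le t\le d^{1/(16s)}$. If $\cN$ is an extended
network of type $(w_1,\ldots,w_s;r)$ with
\[
 \max_iw_i\le\frac{d^{1+1/(2s)}}{t}
 \qquad\text{and}\qquad r\le d^{\,t^{1/24}},
\]
then $\norm{F-\cN}_2^2\ge\norm F_2^2-Cs\,t^{-2/5}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\omega=4\pi\sqrt d$, $\lambda=t$,
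$T_i=d^{1/(2s)}/\sqrt t$ and $k=4\lceil t^{1/24}\rceil+4$. Its hypotheses hold
because $d\le m^2$ and $\lambda(T_1\cdots T_s)^2\le d$. Taking imaginary parts
gives $|\E[F\cN]|\le\delta\norm{\cN}_2$ with $\delta=C\sqrt s\,t^{-1/5}$. Hence
\[
 \norm{F-\cN}_2^2\ge\norm F_2^2-2\delta\norm{\cN}_2+\norm{\cN}_2^2
 \ge\norm F_2^2-\delta^2.\qedhere
\]
\end{proof}

Thus no polynomial last layer compensates for early layers of width
$o(d^{1+1/(2s)})$. If they are too narrow by a factor $d^\eta$, with
$0<\eta\le1/(16s)$, then even $\exp(d^{\eta/24})$ final units do not.

Since $\E e^{\ii u|X|^2}=(1-2\ii u)^{-d/2}$, we have $\norm F_2^2\to1/2$. The
nontrivial fixed errors are therefore those below $1/\sqrt2$. For each of them,
the width in Corollary~\ref{cor:tradeoff} is the right one.

\begin{theorem}\label{thm:width}
Fix $L\ge3$ and $0<\epsilon<1/\sqrt2$. There are $c_0,C_0,d_0>0$, depending
only on $L$ and $\epsilon$, such that the following holds for $d\ge d_0$.
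\begin{enumerate}
\item[\textup{(i)}] Every depth-$L$ ReLU network $\cN$ with
$\norm{F-\cN}_2\le\epsilon$ has width at least $c_0\,d^{1+1/(2L-4)}$, whatever
its weights.
\item[\textup{(ii)}] Some depth-$L$ ReLU network $\cN$ of width at most
$C_0\,d^{1+1/(2L-4)}$, with parameters bounded by $C_0d$, satisfies
$\norm{F-\cN}_2\le\epsilon$.
\end{enumerate}
\end{theorem}

The optimal widths at depths $3,4,5,\ldots$ are thus of order
$d^{3/2},d^{5/4},d^{7/6},\ldots$, and the single function $F$ separates any two
of these depths polynomially. When the depth is free, we obtain an asymptotic
formula.

\begin{theorem}\label{thm:size}
Fix $0<\epsilon<1/\sqrt2$. The least size of a ReLU circuit $\cN$ with
$\norm{F-\cN}_2\le\epsilon$ is $\bigl(\tfrac12+o(1)\bigr)\,d\log_2d$ as
$d\to\infty$.
\end{theorem}

We do not determine the dependence on $\epsilon$ when it tends to zero with
$d$, and the exponents $1/24$ and $2/5$ in Corollary~\ref{cor:tradeoff} are not
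optimized.

To prove Theorem~\ref{thm:main}, we use the first $s$ layers to cut $\R^d$ into
polyhedral cells. On each cell, $\cN$ is a sum of $r$ \emph{ridge functions}
$g(v\cdot x+c)$. We measure the size of a cell around a point by the Hessian of
its logarithmic barrier. A dimension-free anticoncentration inequality shows
that a layer of width $w\ge d$ shrinks the cell by a factor of only $O(w/d)$ in
most directions. On each cell we then construct a differential operator that
annihilates the $r$ ridge functions. Its coefficients degenerate at the
boundary, so integration by parts produces a function that is exactly
orthogonal to $\cN$, whatever the weights. If the cells are large, this
function is close to $e^{-\ii\omega|x|^2}$.

Several ingredients have precedents. Collapsing ReLU layers on a region where
they are affine is the method of~\cite{SRV,Saf1,Saf2}. The rank-one structure
of the derivatives of a ridge function goes back to Sylvester's catalecticant.
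Zhu and Ren~\cite{ZR} combine it with integration by parts to bound ridge sums
on a cube, and a related comparison of trace and rank appears in~\cite{Vyb}. We
claim no novelty for the case $s=0$ of Theorem~\ref{thm:main}. The barrier
metric comes from interior-point methods~\cite{NN}. Our upper bounds combine
Yarotsky's folding construction of the square~\cite{Yar} with a quantization
estimate of Pierce's type~\cite{Pie}.

Section~\ref{sec:ibp} develops integration by parts on a polyhedron, and
Section~\ref{sec:cells} bounds the barrier Hessian of the cells of a network.
Section~\ref{sec:corr} proves Theorem~\ref{thm:main}, and
Section~\ref{sec:opt} proves Theorems~\ref{thm:width} and~\ref{thm:size}.

\section{Gaussian Integration by Parts on Polyhedra}\label{sec:ibp}

The product $u\cdot v=\sum u_iv_i$ and the pairing $\langle\cdot,\cdot\rangle$
of tensors are bilinear, also over $\mathbb C$. We write $\norm\cdot_\op$ and
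$\norm\cdot_\HS$ for the operator and Hilbert--Schmidt norms. Under an
expectation, $a$ and $\xi$ are independent standard complex Gaussian vectors
in $\mathbb C^m$, so that $\E|a_1|^{2p}=p!$.

By a \emph{polyhedron} we mean a nonempty set
$\Omega=\{x\in\R^m:\ell_j(x)>0\text{ for all }j\}$ together with the finite
list of affine functions $\ell_j$, which may be empty or redundant. For
$x\in\Omega$, set
\begin{equation}\label{eq:H}
 H(x)=\sum_j\frac{\nabla\ell_j\nabla\ell_j^T}{\ell_j(x)^2},\qquad
 A=A(x)=(I+H(x))^{-1},\qquad
 u_j=\frac{A^{1/2}\nabla\ell_j}{\ell_j(x)} .
\end{equation}
Then $\sum_ju_ju_j^T=I-A\preceq I$. Hence $|u_j|\le1$,
$\sum_j|u_j|^2\le m$, and, for complex $c_j$,
\begin{equation}\label{eq:frame}
 \Bigl|\sum_jc_ju_j\Bigr|^2\le\sum_j|c_j|^2,\qquad
 \Bigl\|\sum_jc_ju_ju_j^T\Bigr\|_\op\le\max_j|c_j| .
\end{equation}
Since $\ell_j(x+A^{1/2}a)=\ell_j(x)(1+u_j\cdot a)$, for small $a$ we have
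$A(x+A^{1/2}a)=A^{1/2}R(a)A^{1/2}$, where
\begin{equation}\label{eq:R}
 R(a)=\Bigl(I+\sum_j\bigl((1+u_j\cdot a)^{-2}-1\bigr)u_ju_j^T\Bigr)^{-1}.
\end{equation}
Let $R_p(a)$ be the term of degree $p$ in the Taylor series of $R$, and put
$E_p(a)=\sum_j(u_j\cdot a)^pu_ju_j^T$. Thus $R_0=I$ and $R_1=2E_1$. The next
bound does not depend on the number of inequalities defining $\Omega$.

\begin{lemma}\label{lem:moments}
For $x\in\Omega$, $p\ge1$ and even $q\ge2$,
\[
 \bigl(\E_a\tr|R_p(a)|^q\bigr)^{1/q}\le m^{1/q}\bigl(4\sqrt{pq}\bigr)^p,
 \qquad\text{where }|M|=(M^*M)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $M=\sum_jc_ju_ju_j^T$ have right and left singular vectors $e_i,f_i$. Its
$i$th singular value is at most $\sum_jt_{ij}|c_j|$, where
$t_{ij}=|u_j\cdot e_i|\,|u_j\cdot f_i|$. By Cauchy--Schwarz,
$\sum_jt_{ij}\le1$ and $\sum_it_{ij}\le|u_j|^2$. Jensen's inequality gives
$\tr|M|^\nu\le\sum_j|u_j|^2|c_j|^\nu$ for $\nu\ge1$. In particular,
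\begin{equation}\label{eq:Ep}
 \E_a\tr|E_h(a)|^{pq/h}\le m\,\E|a_1|^{pq}\le m\,(pq)^{pq/2}
 \qquad(1\le h\le p).
\end{equation}
Now $R^{-1}=I+\sum_{h\ge1}(-1)^h(h+1)E_h$. So $R_p$ is a combination of the
$2^{p-1}$ products $E_{h_1}\cdots E_{h_l}$ with $h_1+\cdots+h_l=p$, and the
coefficients have modulus $\prod_i(h_i+1)\le2^p$. Apply H\"older's inequality
for Schatten norms and for expectations to each product, with exponents
$pq/h_i$, and use~\eqref{eq:Ep}.
\end{proof}

A \emph{symbol} is a polynomial $b(x,\xi)=\sum_\alpha b_\alpha(x)\xi^\alpha$
whose coefficients are smooth complex functions on $\Omega$. Let
$\delta_i=x_i-\partial_i$ be the Gaussian adjoint of $\partial_i$, and define
\[
 b(x,\partial)=\sum_\alpha b_\alpha(x)\partial^\alpha,\qquad
 b^\sharp=\sum_\alpha\delta^\alpha b_\alpha .
\]
Write $b_n$ for the part of $b$ of degree $n$ in $\xi$. We measure $b$ in the
coordinates of the barrier metric, by setting
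\[
 \tilde b(x;a,\xi)=b\bigl(x+A(x)^{1/2}a,\;A(x)^{-1/2}\xi\bigr).
\]
Let $\tilde b_{n,p}$ be the term of its Taylor series at $a=0$ that has degree
$n$ in $\xi$ and $p$ in $a$.

\begin{lemma}\label{lem:ibp}
Suppose that $\int_\Omega\E_{a,\xi}|\tilde b_{n,p}|^2\,d\gamma^m<\infty$
whenever $p\le n$. Then
\begin{equation}\label{eq:sharp}
 \int_\Omega|b_n^\sharp|^2\,d\gamma^m
 \le\sum_{p=0}^n\binom np\int_\Omega\E_{a,\xi}|\tilde b_{n,p}|^2\,d\gamma^m .
\end{equation}
If $f\in L^2(\Omega,\gamma^m)$ and the distribution $b(x,\partial)f$ is a
bounded function, then
\begin{equation}\label{eq:ibp}
 \int_\Omega b(x,\partial)f\,d\gamma^m=\int_\Omega f\,b^\sharp\,d\gamma^m .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $b$ has compact support in $\Omega$, so
that~\eqref{eq:ibp} is clear. Let $B$ be the symmetric coefficient tensor of
$b_n$. In
$\int|b_n^\sharp|^2=\sum_{I,J\in[m]^n}\int\overline{B^J}\,\partial_J\delta_IB^I$,
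move the derivatives to the right using
$\partial_j\delta_i=\delta_i\partial_j+\mathbf 1_{i=j}$, and then integrate the
remaining $\delta$'s by parts. This gives the usual identity for iterated
Gaussian divergences:
\[
 \int|b_n^\sharp|^2\,d\gamma^m=\sum_{p=0}^n\binom np^2(n-p)!
 \sum_{\substack{I,J\in[m]^p\\ G\in[m]^{n-p}}}
 \int\partial_I\overline{B^{JG}}\;\partial_JB^{IG}\,d\gamma^m .
\]
At a point $x$, let $B_p$ be obtained from $\nabla^pB$ by applying $A^{1/2}$ to
each derivative index and $A^{-1/2}$ to each upper index. This leaves the
contractions over $I$ and $J$ unchanged. The contraction over $G$ acquires the
matrix $A^{\otimes(n-p)}$, of norm at most $1$. So the sum over $I,J,G$ of the
integrands has modulus at most $\norm{B_p}_\HS^2$. Since
\[
 \tilde b_{n,p}=\frac1{p!}\langle B_p,a^{\otimes p}\otimes\xi^{\otimes n}\rangle,
 \qquad
 \E_{a,\xi}|\tilde b_{n,p}|^2=\frac{n!}{p!}\norm{B_p}_\HS^2,
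\]
we obtain~\eqref{eq:sharp}.

In general, take a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$, and set
\[
 \chi_t(x)=\chi(|x|^2/t)\prod_j\bigl(1-\chi(t\ell_j(x))\bigr),\qquad t\ge1 .
\]
This function has compact support in $\Omega$, and equals $1$ near any given
point of $\Omega$ once $t$ is large. Each derivative of
$a\mapsto\chi_t(x+A^{1/2}a)$ at $0$ is bounded uniformly in $x$ and $t$. Indeed,
the derivatives of $\chi(t\ell_j(x)(1+u_j\cdot a))$ vanish there unless
$t\ell_j(x)\le2$, and those of the first factor vanish unless $|x|^2\le2t$.
By~\eqref{eq:sharp} for $(\chi_t-\chi_{t'})b$ and dominated convergence,
$(\chi_tb_n)^\sharp$ is Cauchy in $L^2$ as $t\to\infty$. Its pointwise limit is
$b_n^\sharp$. Both assertions therefore pass to the limit.
\end{proof}

\section{Cells of ReLU Networks}\label{sec:cells}

We first show that a hyperplane is rarely close to a Gaussian point of a
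polyhedron, when distance is measured in the barrier metric.

\begin{lemma}\label{lem:smallball}
Let $\Omega\subseteq\R^m$ be a polyhedron, let $z$ be a nonconstant affine
function, and set $\rho(x)=|A(x)^{1/2}\nabla z|$. Then, for $t>0$,
\[
 \gamma^m\{x\in\Omega:|z(x)|\le t\rho(x)\}\le9t\,\gamma^m(\Omega).
\]
\end{lemma}

\begin{proof}
We may assume $t\le1/4$. Consider the vector field $V=A\nabla z/\rho$, the
symbol $b=V\cdot\xi$ and the unit vector $e=A^{1/2}\nabla z/\rho$. Then
$\tilde b=\xi\cdot R(a)e/(e\cdot R(a)e)^{1/2}$, so
\[
 \tilde b_{1,0}=\xi\cdot e,\qquad
 \tilde b_{1,1}=\xi\cdot(2I-ee^T)E_1(a)e .
\]
By~\eqref{eq:frame}, $\E_a|E_1(a)e|^2\le\sum_j|u_j|^2(u_j\cdot e)^2\le1$.
Lemma~\ref{lem:ibp} gives
$\int_\Omega|b^\sharp|^2\,d\gamma^m\le5\gamma^m(\Omega)$.

We have $V\cdot\nabla z=\rho$ and, since $V=A^{1/2}e$,
\[
 V\cdot\nabla\log\rho=e\cdot E_1(e)e=\sum_j(u_j\cdot e)^3\in[-1,1].
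\]
Take a smooth odd $\psi$ with
$\mathbf 1_{[-t,t]}\le\psi'\le\mathbf 1_{[-2t,2t]}$, and let $f=\psi(z/\rho)$.
Then $|f|\le2t$, and
\[
 V\cdot\nabla f=\psi'(z/\rho)\bigl(1-(z/\rho)\,V\cdot\nabla\log\rho\bigr)
\]
lies between $\frac12\mathbf 1_{|z|\le t\rho}$ and $\frac32$.
By~\eqref{eq:ibp} and Cauchy--Schwarz, the measure in the statement is at most
$4\sqrt5\,t\,\gamma^m(\Omega)$.
\end{proof}

Now fix an extended network on $\R^d$. Its only cell of level $0$ is $\R^d$. On
a cell of level $i-1$, the preactivations of layer $i$ are affine functions of
$x$. Discard those that vanish identically, choose a sign for each remaining
$z$, and append $\pm z$ to the list of the cell. The nonempty polyhedra so
obtained are the \emph{cells of level $i$}. They are disjoint and cover $\R^d$
up to a null set. Let $H_i(x)$ be the matrix~\eqref{eq:H} of the cell of level
$i$ containing $x$. On every cell of level $s$, the network is a sum of $r$
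ridge functions.

\begin{proposition}\label{prop:logdet}
Let $T_1,\ldots,T_s\ge1$ and $K=T_1\cdots T_s$. For every extended network of
type $(w_1,\ldots,w_s;r)$,
\[
 \E\log\det\bigl(I+K^{-2}H_s(X)\bigr)\le9\pi\sum_{i=1}^s\frac{w_i}{T_i}.
\]
\end{proposition}

\begin{proof}
Put $K_i=T_1\cdots T_i$ and $G_i=I+K_i^{-2}H_i$, so that $G_0=I$. On a cell of
level $i-1$,
\[
 G_i\preceq G_{i-1}+K_i^{-2}\sum_z\frac{\nabla z\nabla z^T}{z^2},
\]
where $z$ runs over the nonconstant preactivations of layer $i$. Add these
rank-one terms one at a time, using
$\det(M+vv^T)=(1+v\cdot M^{-1}v)\det M$. Since
$K_{i-1}^2G_{i-1}\succeq I+H_{i-1}$, we get
\[
 \log\det G_i-\log\det G_{i-1}\le\sum_z\log\Bigl(1+\frac{y_z^2}{T_i^2}\Bigr),
 \qquad y_z=\frac{|(I+H_{i-1})^{-1/2}\nabla z|}{|z|}.
\]
Conditionally on the cell, Lemma~\ref{lem:smallball} gives
$\Pr(y_z>u)\le9/u$. Each summand therefore has conditional expectation at most
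\[
 \int_0^\infty\frac{2u}{T_i^2+u^2}\cdot\frac9u\,du=\frac{9\pi}{T_i}.
\]
Average over the cells and sum over $i$.
\end{proof}

For Theorem~\ref{thm:size} we need a version in which each neuron costs exactly
a factor of $2$ in $\sqrt{\det}$. We use the degree-one case of the
Carbery--Wright inequality~\cite[Theorem~8]{CW}: if $\nu$ is a log-concave
probability measure and $\ell$ is affine with $\int|\ell|\,d\nu=1$, then
$\nu(|\ell|\le t)\le Ct$ for all $t>0$.

\begin{proposition}\label{prop:bits}
For every ReLU circuit of size $n\le d\log d$, where $d\ge3$, we have
\[
 \det\bigl(I+H_n(X)\bigr)^{1/2}\le2^n\,d\,(4e\log^2d)^d
\]
with probability at least $1-C(\log d)/d$.
\end{proposition}

\begin{proof}
There are at most $2^n$ cells of level $n$, each defined by at most $n$
functions $\ell_j$. For such a cell $\Omega$, let
$\mu_j=\E[\ell_j(X)\mid X\in\Omega]$ and
\[
 \Omega'=\{x\in\Omega:d^{-2}\le\ell_j(x)/\mu_j\le d^2\text{ for all }j\}.
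\]
The Gaussian measure conditioned on $\Omega$ is log-concave. The inequalities
of Markov and Carbery--Wright give
$\gamma^d(\Omega\setminus\Omega')\le Cnd^{-2}\gamma^d(\Omega)$.

Let $\Delta_J$ be the Gram determinant of $(\nabla\ell_j)_{j\in J}$, with
$\Delta_\emptyset=1$. Expansion in principal minors gives
\[
 \det(I+H_n)^{1/2}
 =\Bigl(\sum_{|J|\le d}\Delta_J\prod_{j\in J}\ell_j^{-2}\Bigr)^{1/2}
 \le\sum_{|J|\le d}\Delta_J^{1/2}\prod_{j\in J}\ell_j^{-1}.
\]
If $\Delta_J>0$, the vector $(\ell_j(X))_{j\in J}$ has density at most
$\Delta_J^{-1/2}$. The integral over $\Omega'$ of the term indexed by $J$ is
therefore at most $(4\log d)^{|J|}$. The number of terms is at most
$(\log d)^d(1+1/\log d)^n\le(e\log d)^d$. Hence the integral of
$\det(I+H_n)^{1/2}$ over the union of the sets $\Omega'$ is at most
$2^n(4e\log^2d)^d$, and Markov's inequality finishes the proof.
\end{proof}

\section{Correlation Estimates and the Main Lower Bound}\label{sec:corr}

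The central estimate concerns functions that are sums of few ridge functions on
each piece of a polyhedral partition. The ridge functions on different pieces
need not be related.

\begin{proposition}\label{prop:local}
Let finitely many disjoint polyhedra cover $\R^m$ up to a null set. Define
$A(x)$ on each of them by~\eqref{eq:H}, and let $\tau(x)=\tr A(x)/m$. Suppose
that $S\in L^2(\gamma^m)$ is, on each polyhedron, a sum of $r$ ridge functions
with locally bounded Borel profiles. If $k\ge4$, $r\le m^{k/2-2}$ and
$1\le\lambda\le m^{1/8}$, then
\[
 \Bigl|\int S(x)\,e^{-\ii\lambda|x|^2/\sqrt m}\,\tau(x)^k\,d\gamma^m(x)\Bigr|
 \le\frac{Ck^6}{\sqrt\lambda}\norm S_2 .
\]
\end{proposition}

\begin{proof}
Since $0\le\tau\le1$, we may assume that $\lambda\ge C_1k^{12}$ for a large
universal constant $C_1$. In particular $k\le m$. Choose $\kappa\in\mathbb C$
with $\kappa^2=2\ii\lambda/\sqrt m$, and set
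\[
 \Phi(x)=e^{\kappa^2|x|^2/2},\qquad\mu=\kappa^2m .
\]
Then $|\kappa|^2\le2m^{-3/8}$ and $|\mu|=2\lambda\sqrt m$.

In this proof, $\norm\cdot_q$ refers to independent $x,Z\sim\gamma^m$ and the
complex Gaussian vectors $a,\xi$. We use two standard facts. The vectors
$x,Z,a$ have $L^{8k}$ norm at most $C\sqrt m$. By
hypercontractivity~\cite[Chapter~5]{Jan}, a Gaussian polynomial $f$ of degree at
most $h\le2$ with values in a Hilbert space satisfies
$\norm f_q\le Cq^{h/2}\norm f_2$ for $q\ge2$.

\smallskip
\emph{Step 1: an annihilating operator.}
Fix one of the polyhedra, $\Omega$, and let $v_1,\ldots,v_r$ be the ridge
directions of $S$ there. Let the columns of $U$ be a basis of the span of the
$v_j^{\otimes k}$, and put
\[
 P(x)=A^{\otimes k}U\bigl(U^TA^{\otimes k}U\bigr)^{-1}U^TA^{\otimes k},\qquad
 D=\sum_{I,J\in[m]^k}(A^{\otimes k}-P)_{IJ}\,\partial_I\partial_J ,
\]
with $P=0$ if the span is trivial. Since
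$(A^{\otimes k}-P)v_j^{\otimes k}=0$, we have $DS=0$ on $\Omega$ in the sense of
distributions. Let $b$ be the symbol of the operator
$f\mapsto\mu^{-k}\Phi^{-1}D(\Phi f)$, which annihilates $S/\Phi$.

To compute $b$, note that
\[
 \frac{\Phi(x+y)}{\Phi(x)}\,e^{\xi\cdot y}=\E_Z\,e^{\theta\cdot y},
 \qquad\theta=\xi+\kappa(Z+\kappa x).
\]
Differentiating in $y$ at $0$ gives $b=b'-b''$, where
\[
 b'=\E_Z\,Q^k,\qquad Q=\frac{\theta\cdot A\theta}{\mu},\qquad
 b''=\mu^{-k}\,\E_Z\langle P,\theta^{\otimes2k}\rangle .
\]
We carry out this construction on every polyhedron. Steps 2 and 3 verify the
hypothesis of Lemma~\ref{lem:ibp} and prove that
\begin{equation}\label{eq:goal}
 \norm{b^\sharp-\tau^k}_2\le Ck^6\lambda^{-1/2}.
\end{equation}
By~\eqref{eq:ibp}, $\int(S/\Phi)\,b^\sharp\,d\gamma^m=0$. As $|\Phi|=1$, the
proposition follows from~\eqref{eq:goal} and Cauchy--Schwarz.

\smallskip
\emph{Step 2: the main term.}
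The substitution defining $\tilde b$ replaces $\theta$ by
$A^{-1/2}(\xi+\kappa W)$, where
\[
 W=W_0+W_1,\qquad W_0=A^{1/2}(Z+\kappa x),\qquad W_1=\kappa Aa .
\]
Thus $\tilde Q=(\xi+\kappa W)\cdot R(a)(\xi+\kappa W)/\mu$. Set
$Y_p=R_pW_0+R_{p-1}W_1$, where terms with negative index are zero. Then
\[
 \tilde Q_{0,p}=\frac{W_0\cdot Y_p+W_1\cdot Y_{p-1}}m,\qquad
 \tilde Q_{1,p}=\frac{2\,\xi\cdot Y_p}{\kappa m},\qquad
 \tilde Q_{2,p}=\frac{\xi\cdot R_p\xi}{\mu}.
\]
Let $0\le p\le2k$. Lemma~\ref{lem:moments} with $q=8k$ gives
\[
 \bigl\|\,\norm{R_p}_\HS\bigr\|_{8k}\le\sqrt m\,(16k)^p,\qquad
 \bigl\|\,\norm{R_p}_\op\bigr\|_{8k}\le m^{1/(8k)}(16k)^p .
\]
We bound $R_pA^{1/2}Z$ by the first estimate, since $Z$ is independent of $R_p$
and $A$. The other two terms of $Y_p$ contain a factor $\kappa$. For them we
use the second estimate, H\"older's inequality and $|\kappa|m^{1/(8k)}\le2$.
This yields
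\[
 \norm{Y_p}_{4k}\le C\sqrt{km}\,(16k)^p,\qquad
 \norm{W_0}_{4k}+\norm{W_1}_{4k}\le C\sqrt m .
\]
Also $\E_\xi|\xi\cdot M\xi|^2\le2\norm M_\HS^2$ for every matrix $M$, and
$|\kappa|m\ge\sqrt{\lambda m}$. H\"older's inequality for $l=0$, and
hypercontractivity in $\xi$ for $l=1,2$, now give
$\norm{\tilde Q_{l,p}}_{2k}\le Ck(16k)^p\lambda^{-l/2}$. Consequently
\begin{equation}\label{eq:Qlp}
 \norm{\tilde Q_{l,p}}_{2k}\le(Ck^2)^{l+p}\lambda^{-l/2}
 \qquad\text{for }(l,p)\ne(0,0).
\end{equation}
The remaining term is $\tilde Q_{0,0}=(Z+\kappa x)\cdot A(Z+\kappa x)/m$. Given
$x$, the variable $Z\cdot AZ$ has mean $m\tau$ and variance at most $2m$, so
\begin{equation}\label{eq:Q00}
 \norm{\tilde Q_{0,0}-\tau}_{2k}\le C\Bigl(\frac k{\sqrt m}+|\kappa|\Bigr)
 \le\frac{Ck}\lambda\le\frac1k .
\end{equation}

For $1\le n\le2k$ and $p\le n$, the part of $\tilde Q^k$ of bidegree $(n,p)$ is
a sum of at most $k^{n+p}$ products $\prod_{i=1}^k\tilde Q_{l_i,p_i}$, with
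$\sum l_i=n$ and $\sum p_i=p$. By Jensen's inequality in $Z$, H\"older's
inequality, \eqref{eq:Qlp} and~\eqref{eq:Q00},
\[
 \norm{\tilde b'_{n,p}}_2\le(1+1/k)^k(Ck^3)^{n+p}\lambda^{-n/2}.
\]
Summing~\eqref{eq:sharp} over the polyhedra gives
$\norm{(b'_n)^\sharp}_2\le(Ck^6\lambda^{-1/2})^n$. For $n=0$, we have
$(b'_0)^\sharp=\E_Z\tilde Q_{0,0}^k$. Factoring the difference of $k$th powers
and using~\eqref{eq:Q00}, we see that this is within $Ck^2/\lambda$ of $\tau^k$
in $L^2$. Since $C_1$ is large, summing over $n$ gives
\begin{equation}\label{eq:mainterm}
 \norm{(b')^\sharp-\tau^k}_2\le Ck^6\lambda^{-1/2}.
\end{equation}

\smallskip
\emph{Step 3: the correction of rank at most $r$.}
Fix $x$, and let the columns of the real matrix $O$ be an orthonormal basis of
the range of $(A^{1/2})^{\otimes k}U$. With $\mathbf R=R(a)^{\otimes k}$,
\[
 \tilde b''=\mu^{-k}\,\E_Z\bigl\langle\tilde P,(\xi+\kappa W)^{\otimes2k}\bigr\rangle,
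 \qquad \tilde P=\mathbf RO(O^T\mathbf RO)^{-1}O^T\mathbf R .
\]
Set $M(a)=\max\{\max_j|u_j\cdot a|,\;|a|/\sqrt m\}$, and consider first a fixed
complex $a$ with $M(a)\le1/(20k)$. By~\eqref{eq:frame} and~\eqref{eq:R},
$\norm{R(a)^{-1}-I}_\op\le3/(20k)$. Hence $\norm{R(a)-I}_\op\le1/(5k)$ and
$\norm{\mathbf R-I}_\op\le1/4$. It follows that $\tilde P$ is holomorphic near
$a$ and that $\norm{\tilde P}_\op\le3$. Its rank is at most $r$, so
$\norm{\tilde P}_\HS\le3\sqrt r$.

As a function of $(\xi,Z)$, the vector $\xi+\kappa W$ is Gaussian. Its mean
$\kappa^2(A^{1/2}x+Aa)$ has norm at most
\[
 \Lambda(x):=2\lambda\bigl(1+|x|/\sqrt m\bigr).
\]
Its centered part $\vartheta$ satisfies
\[
 \norm{\E\vartheta\vartheta^T}_\HS=\norm{\kappa^2A}_\HS\le2\lambda\le\Lambda^2,
 \qquad\norm{\E\vartheta\vartheta^*}_\op\le3\le\Lambda^2 .
\]
Wick's formula writes
$\E_{\xi,Z}|\langle\tilde P,(\xi+\kappa W)^{\otimes2k}\rangle|^2$ as a sum over
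the partial matchings of the $4k$ indices of $\tilde P$ and its conjugate. There
are at most $(4k)^{4k}$ of these. Unmatched indices are contracted with the
mean, pairs within one copy with $\E\vartheta\vartheta^T$, and pairs between the
copies with $\E\vartheta\vartheta^*$, up to conjugation. Each term is therefore
at most $\Lambda^{4k}\norm{\tilde P}_\HS^2$ in modulus, and
\begin{equation}\label{eq:wick}
 \bigl(\E_\xi|\tilde b''|^2\bigr)^{1/2}\le3\sqrt r\,|\mu|^{-k}(4k\Lambda)^{2k}.
\end{equation}

The homogeneous parts in $\xi$ are orthogonal, so each obeys the same bound. For
arbitrary $a\ne0$, apply Cauchy's formula to $t\mapsto\tilde b''(x;ta,\xi)$ on
the circle $|t|=1/(20kM(a))$. It bounds
$(\E_\xi|\tilde b''_{n,p}|^2)^{1/2}$ by $(20kM(a))^p$ times the right-hand side
of~\eqref{eq:wick}. For $p\ge1$,
\[
 \E_aM(a)^{2p}\le p!\Bigl(1+\sum_j|u_j|^{2p}\Bigr)\le2m\,p!.
\]
Moreover $\norm{\Lambda^{2k}}_2\le(C\lambda)^{2k}$. We conclude that, for
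$p\le n\le2k$,
\[
 \norm{\tilde b''_{n,p}}_2\le\sqrt{rm}\,\Bigl(\frac{Ck^5\lambda}{\sqrt m}\Bigr)^k.
\]
By~\eqref{eq:sharp}, the same bound holds for $\norm{(b'')^\sharp}_2$, with a
larger $C$. Since $Ck^5\le\lambda\le m^{1/8}$ and $r\le m^{k/2-2}$,
\[
 \norm{(b'')^\sharp}_2\le\sqrt{rm}\;m^{-k/4}\le m^{-1/2}.
\]
Together with~\eqref{eq:mainterm}, this proves~\eqref{eq:goal}.
\end{proof}

We apply the proposition on small Gaussian slices tangent to spheres. On such a
slice, $|x|^2$ has no linear term.

\begin{corollary}\label{cor:slice}
Let $\cN$ be an extended network of type $(w_1,\ldots,w_s;r)$ on $\R^d$, and let
$m=d-1\ge2$. Suppose that $K\ge1$, $1\le\lambda\le m^{1/8}$ and
$\omega\sqrt m\ge\lambda K^2$. There is a random variable $\tau\in[0,1]$,
defined jointly with $X$, such that
\begin{equation}\label{eq:tau}
 m(1-\tau)\le\tr\bigl[H_s(X)(K^2I+H_s(X))^{-1}\bigr]
\end{equation}
and, for every $k\ge4$ with $r\le m^{k/2-2}$,
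\begin{equation}\label{eq:weighted}
 \bigl|\E\bigl[\cN(X)e^{-\ii\omega|X|^2}\tau^k\bigr]\bigr|
 \le Ck^6\lambda^{-1/2}\norm{\cN}_2 .
\end{equation}
\end{corollary}

\begin{proof}
Define $\beta>0$ by $\omega\beta^2=\lambda/\sqrt m$, so that
$\beta\le1/K\le1$. Write $X=\sqrt{1-\beta^2}\,X'+\beta X''$ with independent
$X',X''\sim\gamma^d$. Condition on $X'$ and on the component of $X''$ along
$X'$. Then $X=x_0+\beta y$, where $x_0$ is a fixed multiple of $X'$ and $y$ is
standard Gaussian in $(X')^\perp\cong\R^m$. Moreover,
\[
 \omega|X|^2=\omega|x_0|^2+\lambda|y|^2/\sqrt m .
\]
Almost surely, $S(y)=\cN(x_0+\beta y)$ is square integrable, and the cells of
level $s$ cut $(X')^\perp$ into polyhedra, up to a null set. Their
matrix~\eqref{eq:H} is $\beta^2H'$, where $H'$ is the compression of $H_s(X)$ to
$(X')^\perp$.

Let $\tau=\frac1m\tr(I+\beta^2H')^{-1}$. Apply Proposition~\ref{prop:local}
conditionally and average, using Cauchy--Schwarz, to
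get~\eqref{eq:weighted}. Finally, $m(1-\tau)$ is the sum of
$h/(\beta^{-2}+h)\le h/(K^2+h)$ over the eigenvalues $h$ of $H'$. These
interlace the eigenvalues of $H_s(X)$, which gives~\eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Corollary~\ref{cor:slice} with $K=T_1\cdots T_s$. By~\eqref{eq:tau}, the
inequality $u/(1+u)\le\log(1+u)$ and Proposition~\ref{prop:logdet},
\[
 \E(1-\tau^k)^2\le k\,\E(1-\tau)\le\frac{9\pi k}m\sum_{i=1}^s\frac{w_i}{T_i}.
\]
Write $1=\tau^k+(1-\tau^k)$. Apply~\eqref{eq:weighted} to the first part and
Cauchy--Schwarz to the second.
\end{proof}

\section{Optimal Width and Size}\label{sec:opt}

In this section $\omega=4\pi\sqrt d$. The upper bounds rest on two lemmas. The
first approximates $|x|^2$ up to a constant, using nonuniform knots to avoid a
logarithmic loss from the Gaussian tails.

\begin{lemma}\label{lem:square}
For each $s\ge1$ there is $C_s$ with the following property. For every integer
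$B\ge1$, there is a ReLU network $\mathcal S$ with $s$ hidden layers, width at
most $4Bd$ and parameters bounded by $C_sB$, and there is
$c\in[0,C_sd]$, such that
\[
 \bigl\||X|^2-\mathcal S(X)-c\bigr\|_2\le C_s\sqrt d\,B^{-2s}.
\]
\end{lemma}

\begin{proof}
For $\alpha>0$, let
$\Gamma_\alpha=\{\alpha\tan(\pi j/(2B)):j\in\mathbb Z,\ |j|<B\}$, and define
\[
 D_\alpha(y)=\operatorname{dist}(y,\Gamma_\alpha),\qquad
 M_\alpha(y)=y^2-D_\alpha(y)^2=\max_{u\in\Gamma_\alpha}(2uy-u^2).
\]
Both functions are continuous and piecewise linear, and they vanish at $0$.
Their breakpoints lie among the points of $\Gamma_\alpha$ and the midpoints of
consecutive points. So both are linear combinations of the same $4B-2$ neurons,
namely $\sigma(y-u)$ for such points $u\ge0$ and $\sigma(u-y)$ for such points
$u\le0$. All biases and coefficients are $O(1+\alpha B)$.

Rounding $\arctan(y/\alpha)$ towards zero to a multiple of $\pi/(2B)$ shows that
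$D_\alpha(y)\le\frac{\pi\alpha}{2B}(1+y^2/\alpha^2)$. Hence, for a random
variable $y$,
\begin{equation}\label{eq:pierce}
 \norm y_{2q}\le\alpha\quad\Longrightarrow\quad
 \norm{D_\alpha(y)}_q\le\pi\alpha/B .
\end{equation}
Let $\alpha_i=(\pi/B)^i\norm{X_1}_{2^{s+2}}$, and define $y_0(t)=t$ and
$y_i=D_{\alpha_{i-1}}(y_{i-1})$. By~\eqref{eq:pierce} and induction,
$\norm{y_s(X_1)}_4\le\alpha_s$. Set
\[
 \mathcal S(x)=\sum_{j=1}^d\sum_{i=1}^sM_{\alpha_{i-1}}\bigl(y_{i-1}(x_j)\bigr)
 =|x|^2-\sum_{j=1}^dy_s(x_j)^2 .
\]
Layer $i$ uses $4B-2$ neurons per coordinate. Two more carry the partial sum $u$
from earlier layers, as $\sigma(u)-\sigma(-u)$. The variables $y_s(X_j)^2$ are
independent, so their sum has standard deviation at most $\sqrt d\,\alpha_s^2$.
Take $c$ to be its mean.
\end{proof}

\begin{lemma}\label{lem:sine}
For $0<\epsilon<1$, there is an $\omega$-Lipschitz function
$\psi\colon\R\to[-1,1]$ with $\norm{F(X)-\psi(|X|^2)}_2\le\epsilon/2$. It is
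computed by one hidden layer of $O(d/\epsilon^2)$ neurons with parameters
$O(d/\epsilon)$.
\end{lemma}

\begin{proof}
Interpolate $\sin(\omega u)$ linearly on $|u-d|\le12\sqrt d/\epsilon$, with mesh
at most $\epsilon/(4\omega)$, and extend by constants. The error on this
interval is at most $\epsilon/4$. By Chebyshev's inequality, $|X|^2$ falls
outside it with probability at most $\epsilon^2/72$, and there the error is at
most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $s=L-2$.

\textup{(i)} Fix $t\ge2^{24}$ so large that the term $Cs\,t^{-2/5}$ in
Corollary~\ref{cor:tradeoff} is less than $(\frac12-\epsilon^2)/2$. A depth-$L$
network of width at most $d^{1+1/(2s)}/t$ has $r\le d^2\le d^{\,t^{1/24}}$. For
large $d$ the corollary applies, and since $\norm F_2^2\to\frac12$, it gives
$\norm{F-\cN}_2>\epsilon$. Take $c_0=1/t$.

\textup{(ii)} Take $B=\lceil(8\pi C_sd/\epsilon)^{1/(2s)}\rceil$ in
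Lemma~\ref{lem:square}, and let $\cN=\psi(\mathcal S+c)$. This network has
$s+1=L-1$ hidden layers, and
\[
 \norm{F-\cN}_2\le\frac\epsilon2+\omega C_s\sqrt d\,B^{-2s}\le\epsilon .
\]
Its width is $O(Bd+d/\epsilon^2)$ and its parameters are $O(d)$, with constants
depending on $L$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For the lower bound, fix $0<\eta<1/2$ and let $\cN$ be a circuit of size
$n\le(\frac12-\eta)\,d\log_2d$. All $o(1)$ terms below are uniform in $\cN$. By
Proposition~\ref{prop:bits}, with probability $1-o(1)$,
\[
 \det(I+H_n(X))\le d^{(1-3\eta/2)d}.
\]
Set $K^2=d^{1-\eta}$. On this event, the number of eigenvalues of $H_n(X)$ that
exceed $K^2$ is at most $(1-3\eta/2)d/(1-\eta)\le(1-\eta/2)d$. Every other
eigenvalue contributes at most $1/2$ to the right-hand side of~\eqref{eq:tau},
which is therefore at most $(1-\eta/4)d$.

Apply Corollary~\ref{cor:slice} with $r=1$ and
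$\lambda=\min\{d^\eta,m^{1/8}\}$, which tends to infinity. We have just shown
that $\tau\ge\eta/5$ with probability $1-o(1)$. For a fixed integer $M\ge1$, the
polynomial $1-(1-\tau^4)^M$ involves only powers $\tau^k$ with $k\ge4$.
By~\eqref{eq:weighted} and Cauchy--Schwarz,
\[
 |\E[F\cN]|\le\bigl(o(1)+\norm{(1-\tau^4)^M}_2\bigr)\norm{\cN}_2
 \le\bigl(o(1)+(1-(\eta/5)^4)^M\bigr)\norm{\cN}_2 .
\]
As $M$ is arbitrary, $|\E[F\cN]|\le o(1)\norm{\cN}_2$. As in
Corollary~\ref{cor:tradeoff}, it follows that
$\norm{F-\cN}_2^2\ge\frac12-o(1)$.

For the upper bound, let
\[
 h_i=2^{1-i}\sqrt{\log d},\qquad
 J=\bigl\lceil\tfrac12\log_2d+\log_2\log d\bigr\rceil .
\]
Define $y_0(t)=2\sigma(t)-t=|t|$ and $y_i=y_{i-1}-2\sigma(y_{i-1}-h_i)$. Then
\[
 y_{i-1}^2-y_i^2=4h_i\,\sigma(y_{i-1}-h_i).
\]
Hence $\mathcal S(x)=|x|^2-\sum_jy_J(x_j)^2$ is computed by a circuit of size
$d(J+1)$. If $|t|\le h_0$, then $0\le y_i(t)\le h_i$ for all $i$.

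The event $\max_j|X_j|\le h_0$ has probability at least $1-2/d$. Conditionally
on it, the coordinates are independent, so $\sum_jy_J(X_j)^2$ has standard
deviation at most $\sqrt d\,h_J^2$ about its conditional mean $c$. Since
$\omega\sqrt d\,h_J^2\le16\pi/\log d$ and $|\psi|\le1$, the circuit
$\psi(\mathcal S+c)$ has error at most $\epsilon/2+o(1)$. Its size is
\[
 d(J+1)+O(d/\epsilon^2)=\bigl(\tfrac12+o(1)\bigr)\,d\log_2d.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGO} C.~Bortolotto, F.~Ganacim and R.~I. Oliveira,
\emph{Depth separation for neural networks under Gaussian measure},
arXiv:2610.28800.

\bibitem{CW} A.~Carbery and J.~Wright,
\emph{Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\R^n$}, Math. Res. Lett. \textbf{8} (2001), 233--248.

\bibitem{Dan} A.~Daniely, \emph{Depth separation for neural networks},
COLT 2017.

\bibitem{ES} R.~Eldan and O.~Shamir,
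\emph{The power of depth for feedforward neural networks}, COLT 2016.

\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces},
Cambridge University Press, 1997.

\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii,
\emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{Pie} J.~N. Pierce,
\emph{Asymptotic quantizing error for unbounded random variables},
IEEE Trans. Inform. Theory \textbf{16} (1970), 81--83.

\bibitem{Saf1} I.~Safran,
\emph{A depth hierarchy for computing the maximum in ReLU networks via extremal
graph theory}, arXiv:2601.01417.

\bibitem{Saf2} I.~Safran,
\emph{Every layer counts: an exponential $L_2$ depth hierarchy for ReLU
networks}, arXiv:2608.23877.

\bibitem{SRV} I.~Safran, D.~Reichman and P.~Valiant,
\emph{How many neurons does it take to approximate the maximum?}, SODA 2024.

\bibitem{SS} I.~Safran and O.~Shamir,
\emph{Depth-width tradeoffs in approximating natural functions with neural
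networks}, ICML 2017.

\bibitem{Tel} M.~Telgarsky, \emph{Benefits of depth in neural networks},
COLT 2016.

\bibitem{VRPS} G.~Vardi, D.~Reichman, T.~Pitassi and O.~Shamir,
\emph{Size and depth separation in approximating benign functions with neural
networks}, COLT 2021.

\bibitem{Vyb} J.~Vyb\'iral,
\emph{A variant of Schur's product theorem and its applications},
Adv. Math. \textbf{368} (2020), 107140.

\bibitem{Yar} D.~Yarotsky,
\emph{Error bounds for approximations with deep ReLU networks},
Neural Networks \textbf{94} (2017), 103--114.

\bibitem{ZR} Z.~Zhu and J.~Ren,
\emph{Depth separation and sharp approximation bounds under product
distributions}, arXiv:2612.41251.

\end{thebibliography}
\end{document}
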